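# A short proof of the maximum likelihood theorem for Riemannian Laplace distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Riemannian Laplace distributions were introduced by Hajri, Ilea, Said, Bombrun and Berthoumieu as robust models on the space $\mathcal P_m$ of $m\times m$ symmetric positive definite matrices. Their main theorem identifies the maximum likelihood estimates of the two parameters and shows that the location estimate, the Riemannian median, is strongly consistent. The present paper proves this theorem without the general theory of Riemannian medians. First, a translation argument gives the exact range of the scale parameter. Second, one comparison with Euclidean distance gives existence, uniqueness and consistency of the median, the last from the law of large numbers for two bounded variables. The original claim of existence and uniqueness for every sample has two exceptions. The scale estimate does not exist when all observations coincide, and the median is not unique when an even number of observations lie on one geodesic with distinct middle points. The claim is proved for all other samples.

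## 1 Introduction

Covariance data often contain outliers, and their centre is then better described by a median than by a mean. If $d$ is Rao's distance on $\mathcal P_m$, a Riemannian median of $Y_1,\dots,Y_N$ is any minimiser $\hat Y_N$ of

$$D_N(Y)=\frac1N\sum_{n=1}^N d(Y,Y_n). \tag{1}$$

Hajri et al. [1] associated with this notion the Laplace distribution $\mathcal L(\bar Y,\sigma)$, which has the following density with respect to the Riemannian volume $dv$:

$$p(Y|\bar Y,\sigma)=\frac{1}{\zeta_m(\sigma)}\,e^{-d(Y,\bar Y)/\sigma}. \tag{2}$$

Their main theorem consists of Propositions 3.3 and 3.6 of [1]. (All references to [1] concern the preprint version.) It says that the maximum likelihood estimate (MLE) of $\bar Y$ is $\hat Y_N$, that the MLE of $\sigma$ is the unique solution of

$$\sigma^2\frac{d}{d\sigma}\log\zeta_m(\sigma)=D_N(\hat Y_N), \tag{3}$$

and that $\hat Y_N\to\bar Y$ almost surely.

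The proof in [1] takes existence and uniqueness of medians from Afsari [2]. It then identifies the median of $\mathcal L(\bar Y,\sigma)$ by a first variation computation and applies Yang's consistency theorem. That theorem, as proved in [3, Section 2], rests on Wasserstein convergence of empirical measures, uniform convergence of $D_N$ and a compactness argument. Finally, the solution of (3) in [1] uses the divergence of $\zeta_m$ at the end of its domain, which is checked there only for $m=2$.

Several of these steps have since been treated in greater generality. Chen [4, Proposition 3.5] identifies the population median of radial distributions on symmetric spaces. Schötz [5] and Brunel [6] prove general theorems on convergence of sample minimisers to population minimisers. Nakagawa [7, Section 3] describes when a sample in $\mathcal P_m$ has a unique median, by combining a uniqueness theorem of Yang with projection onto geodesics and angle comparison.

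The proof below uses none of these results. In particular, consistency is obtained without the population median, uniform convergence or subsequences. The closest earlier argument is the robustness bound of Yang [3, Theorem 3.2] (see also Minsker [8, Lemma 2.1]), which places the median near any ball holding more than half of the data. Here the points outside the ball are counted with their directions, as in Kuhn's optimality condition for the Fermat problem [9]. These directions cancel by symmetry, so a ball about $\bar Y$ of arbitrarily small radius is enough.

The rest of the paper has the following plan.

Section 2 recalls the metric and volume of $\mathcal P_m$, and proves the one geometric inequality that is needed.

Section 3 finds the range of $\sigma$ and proves the theorem, as Propositions 3.2 and 3.5. The statement in [1] that both estimates exist and are unique for every sample is false as written: it fails for one observation, and for two distinct observations. Proposition 3.2 determines exactly the samples for which it holds.

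## 2 Riemannian geometry of $\mathcal P_m$

This section collects standard background from [10, 11]. Symmetric matrices carry the scalar product $\langle A,X\rangle=\operatorname{tr}(AX)$ and its norm $\|\cdot\|$. Rao's distance comes from the Riemannian metric in which a tangent vector $H$ at $Y$ has length $\|Y^{-1/2}HY^{-1/2}\|$.

The affine transformations $Y\mapsto B^\dagger YB$, where $B$ is invertible and $\dagger$ is the transpose, preserve this metric. So does the inversion $Y\mapsto Y^{-1}$. These maps therefore preserve $d$ and $dv$. The choice $B=Y^{-1/2}$ sends $Y$ to $I$. Every point is $e^X$ for a unique symmetric $X$, and the geodesics are the affine images of the curves $t\mapsto e^{tA}$ with $A\ne0$.

Let $r=(r_1,\dots,r_m)$ denote the eigenvalues of $\log Y$. The classical formula for polar coordinates [10] states that, for measurable $f\geq0$ symmetric in its $m$ arguments,

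$$\int_{\mathcal P_m} f(r)\,dv(Y)=c_m\int_{\mathbb R^m}f(r)\prod_{i<j}\sinh\frac{|r_i-r_j|}{2}\,dr, \tag{4}$$

where $c_m$ is a positive constant.

The next lemma is the well-known exponential metric increasing property [11, Chapter 6]. Its usual proof is included for completeness.

**Lemma 2.1.** *For all symmetric matrices $A$ and $X$,*

$$d(e^A,e^X)\ge\|X-A\|, \tag{5}$$

*with equality if $A$ and $X$ are multiples of one matrix. In particular, $d(I,e^X)=\|X\|$.*

*Proof.* Write a smooth curve as $c(t)=e^{S(t)}$, so that $\dot c=\int_0^1e^{\tau S}\dot S\,e^{(1-\tau)S}d\tau$. Fix $t$ and take an orthonormal eigenbasis of $S(t)$, with eigenvalues $r_i$. In this basis,

$$(c^{-1/2}\dot c\,c^{-1/2})_{ij}=\dot S_{ij}\int_{-1/2}^{1/2}\cosh\big(\tau(r_i-r_j)\big)\,d\tau .$$

The integral is at least $1$. Hence the length of $c$ is at least the Euclidean length of $S$, which gives (5). The equality case follows because $t\mapsto e^{tH}$ has speed $\|H\|$. $\square$

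## 3 Riemannian Laplace distribution on $\mathcal P_m$

Paragraph 3.1 determines when (2) defines a probability distribution. Paragraph 3.2 proves the main theorem. Throughout, $m\ge1$ is arbitrary.

### 3.1 Definition of $\mathcal L(\bar Y,\sigma)$ and range of $\sigma$

By affine invariance, the normalising factor in (2) is the same for all $\bar Y$. It is

$$\zeta_m(\sigma)=z(1/\sigma),\qquad z(s)=\int_{\mathcal P_m}e^{-s\,d(I,Y)}\,dv(Y).$$

Put $h=\sqrt{m(m^2-1)/12}$ and $\sigma_m=1/h$, with $\sigma_1=\infty$. The number $h$ is the classical volume growth rate of $\mathcal P_m$ (see [12] for volume growth in symmetric spaces). No growth asymptotics are needed for the following proof.

**Proposition 3.1** (Range of $\sigma$). *The integral $z(s)$ is finite if and only if $s>h$. Thus $\mathcal L(\bar Y,\sigma)$ is defined exactly for $0<\sigma<\sigma_m$.*

*Proof.* Define $\rho\in\mathbb R^m$ by $\rho_i=(m+1)/2-i$. Then $|\rho|=h$ and $\rho\cdot r=\frac12\sum_{i<j}(r_i-r_j)$. By (4), $z(s)$ is a fixed positive multiple of

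$$\int_W e^{\rho\cdot r-s|r|}\prod_{i<j}\big(1-e^{-(r_i-r_j)}\big)\,dr,\qquad W=\{r_1>\dots>r_m\}.$$

The integrand is positive and at most $e^{(h-s)|r|}$, so $z(s)<\infty$ for $s>h$.

Since $z$ is non-increasing, it remains to show that $z(h)=\infty$. For $m=1$, the integrand at $s=h$ is $1$ on $\mathbb R$. For $m\ge2$, it does not decrease when $r$ is replaced by $r+\rho$, because each gap $r_i-r_j$ grows and

$$\rho\cdot(r+\rho)-h|r+\rho|\ \ge\ \rho\cdot r-h|r|.$$

Let $W_0=\{r\in W:r_1-r_2<1\}$. As $\rho_1-\rho_2=1$, the sets $W_0+k\rho$, $k=0,1,\dots$, are disjoint subsets of $W$. Each contributes at least as much as $W_0$, so the integral diverges. $\square$

Being a Laplace transform, $z$ is smooth on $(h,\infty)$ and can be differentiated there under the integral sign. Therefore, for $0<\sigma<\sigma_m$,

$$\psi(\sigma):=\sigma^2\frac{d}{d\sigma}\log\zeta_m(\sigma)=-\frac{z'(1/\sigma)}{z(1/\sigma)}=\int_{\mathcal P_m}d(\bar Y,Z)\,p(Z|\bar Y,\sigma)\,dv(Z). \tag{6}$$

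In particular, $\psi$ is finite, positive and continuous.

### 3.2 Estimation of $\bar Y$ and $\sigma$

Proposition 3.2 describes the MLEs for an arbitrary sample. Proposition 3.5 gives their consistency, and follows by averaging the inequality of Lemma 3.4.

The likelihood of $Y_1,\dots,Y_N$ is

$$L(Y,\sigma)=\big[\zeta_m(\sigma)\,e^{D_N(Y)/\sigma}\big]^{-N},\qquad Y\in\mathcal P_m,\quad 0<\sigma<\sigma_m. \tag{7}$$

Call the sample *split* if $N=2k$ and, after relabelling, $Y_n=\gamma(t_n)$ for some geodesic $\gamma$ and some $t_1\le\dots\le t_k<t_{k+1}\le\dots\le t_N$.

**Proposition 3.2** (Maximum likelihood estimates). *Let $Y_1,\dots,Y_N$ be any points of $\mathcal P_m$.*

*(i) For each $\sigma$, the maximisers of $L(\cdot,\sigma)$ are the medians of the sample. A median always exists. It is unique if and only if the sample is not split.*

*(ii) The function $\psi$ is a bijection from $(0,\sigma_m)$ onto $(0,\infty)$. Let $\Phi$ be its inverse. If $D_N(Y)>0$, then $L(Y,\cdot)$ has the unique maximiser $\Phi(D_N(Y))$. If $D_N(Y)=0$, it has none.*

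*(iii) If the $Y_n$ are not all equal, the maximisers of $L$ are the pairs $(\hat Y_N,\hat\sigma_N)$, where $\hat Y_N$ is a median and $\hat\sigma_N$ is the unique solution of (3). If they are all equal, $L$ has no maximiser.*

*Proof.* (i) The first claim is read off from (7). The function $A\mapsto D_N(e^A)$ is continuous and at least $\|A\|-D_N(I)$, so it attains its minimum.

Suppose there are two distinct medians. An affine transformation takes them to $I$ and $e^{2A}$ with $A\neq0$, and a second one, with $B=e^{-A/2}$, takes these to $e^{-A}$ and $e^A$. Write the transformed sample as $Y_n=e^{X_n}$. The usual Euclidean argument (compare [13]) now applies. By minimality, (5) and the triangle inequality,

$$2D_N(I)\ \ge\ D_N(e^A)+D_N(e^{-A})\ \ge\ \frac1N\sum_{n=1}^N\big(\|X_n-A\|+\|X_n+A\|\big)\ \ge\ \frac2N\sum_{n=1}^N\|X_n\|=2D_N(I).$$

So equality holds in each triangle inequality, and $X_n-A$, $X_n+A$ lie on a common closed ray from $0$. Their difference is $2A\neq0$, hence $X_n=t_nA$ with $|t_n|\ge1$. The equality case of Lemma 2.1 then gives

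$$0=D_N(e^{-A})-D_N(e^A)=\frac{\|A\|}{N}\sum_{n=1}^N\big(|t_n+1|-|t_n-1|\big)=\frac{2\|A\|}{N}\sum_{n=1}^N\operatorname{sign}t_n .$$

Half of the $t_n$ are thus negative and half positive, so the sample is split.

Conversely, for a split sample, $ND_N(Y)\ge\sum_{n\le k}d(Y_n,Y_{n+k})$ for all $Y$. Equality holds at every point of $\gamma([t_k,t_{k+1}])$, so all these points are medians.

(ii) The argument is the standard one for exponential families [14]. For $c>0$ and $s>h$, let

$$G(s)=e^{cs}z(s)=\int_{\mathcal P_m}e^{s\,(c-d(I,Z))}\,dv(Z).$$

This function is strictly convex, since $G''>0$. By Fatou's lemma it tends to infinity at both ends of $(h,\infty)$. Indeed, at the left end $z(h)=\infty$, and at the right end the integrand tends to infinity on the ball $d(I,Z)<c$. Hence $G$ has exactly one critical point, which is its unique minimiser. By (6),

$$G'(1/\sigma)=\big(c-\psi(\sigma)\big)\,G(1/\sigma).$$

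So $\psi(\sigma)=c$ has exactly one solution. For $c=D_N(Y)$, this solution is the unique maximiser of $L(Y,\sigma)=G(1/\sigma)^{-N}$. If $D_N(Y)=0$, then $L(Y,\sigma)=\zeta_m(\sigma)^{-N}$ is strictly decreasing on $(0,\sigma_m)$ and has no maximiser.

(iii) This follows from (i) and (ii), because $\min D_N=0$ exactly when all the $Y_n$ coincide. $\square$

**Remark 3.3.** For $m\ge2$ and $N\ge3$, independent observations from $\mathcal L(\bar Y,\sigma)$ almost surely avoid both exceptions. Indeed $Y_1\ne Y_2$ almost surely, and the geodesic through these points has volume zero, so it almost surely misses $Y_3$. Also, equation (19) of [1] is printed with $\bar Y$ where (3) has $\hat Y_N$. That version estimates $\sigma$ when $\bar Y$ is known, and is part (ii) with $Y=\bar Y$.

To prove consistency, fix $\varepsilon>0$ and define two bounded functions of a symmetric matrix $X$:

$$\big(\chi(X),u(X)\big)=\begin{cases}(1,\ 0)&\text{if }\|X\|\le\varepsilon,\\ (0,\ X/\|X\|)&\text{if }\|X\|>\varepsilon.\end{cases}$$

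**Lemma 3.4.** *For all symmetric matrices $A$ and $X$,*

$$d(e^A,e^X)-d(I,e^X)\ \ge\ \chi(X)\,\big(\|A\|-2\varepsilon\big)-\langle u(X),A\rangle. \tag{8}$$

*Proof.* By Lemma 2.1, the left side is at least $\|X-A\|-\|X\|$. If $\|X\|\le\varepsilon$, this is at least $\|A\|-2\varepsilon$. Otherwise, $\|X-A\|\ge\langle u(X),X-A\rangle=\|X\|-\langle u(X),A\rangle$. $\square$

**Proposition 3.5** (Consistency). *Let $Y_1,Y_2,\dots$ be independent with law $\mathcal L(\bar Y,\sigma)$, where $0<\sigma<\sigma_m$. Almost surely, every choice of medians $\hat Y_N$ converges to $\bar Y$, and $\hat\sigma_N$ converges to $\sigma$.*

*Proof.* By affine invariance, assume $\bar Y=I$. Write $Y_n=e^{X_n}$ and set

$$a_N=\frac1N\sum_{n=1}^N\chi(X_n),\qquad b_N=\frac1N\sum_{n=1}^Nu(X_n).$$

The density (2) is positive, so $a=\mathbb E\,\chi(X_1)>0$. Inversion preserves $dv$ and $d(I,\cdot)$, so $X_1$ and $-X_1$ have the same law, and $\mathbb E\,u(X_1)=0$. By the strong law of large numbers, $a_N\to a$ and $b_N\to0$ almost surely.

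Let $\hat Y_N=e^A$ be any median. Averaging (8) over the sample gives

$$0\ \ge\ D_N(e^A)-D_N(I)\ \ge\ \big(a_N-\|b_N\|\big)\|A\|-2\varepsilon a_N .$$

Almost surely $a_N>\|b_N\|$ for all large $N$, and then

$$d(\hat Y_N,I)\ \le\ \frac{2\varepsilon\,a_N}{a_N-\|b_N\|}\ \longrightarrow\ 2\varepsilon. \tag{9}$$

Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves that $\hat Y_N\to I$ almost surely.

For the scale, $|D_N(\hat Y_N)-D_N(I)|\le d(\hat Y_N,I)\to0$, while $D_N(I)\to\psi(\sigma)$ by (6) and the strong law. The function $\Phi$ is continuous, being the inverse of a continuous bijection between intervals. Hence $\hat\sigma_N=\Phi(D_N(\hat Y_N))\to\sigma$. $\square$

**Remark 3.6.** Lemma 3.5 of [1] was not needed, but it follows at once. Let $\mathcal E(Y)=\mathbb E\,d(Y,Y_1)$, which is finite by (6) and the triangle inequality. Formula (6) says that $\sigma=\Phi(\mathcal E(\bar Y))$. For $\bar Y=I$ and $A\ne0$, taking expectations in (8) with $\varepsilon=\|A\|/3$ gives $\mathcal E(e^A)-\mathcal E(I)\ge a\|A\|/3>0$. Thus $\bar Y$ is the unique median of $\mathcal L(\bar Y,\sigma)$.

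## 4 Conclusions

The maximum likelihood theorem of [1] has been proved for every $m$ and every admissible $\sigma$, with the constant and split samples identified as the only exceptions to existence and uniqueness. The scale estimate is handled by one translation in the integral (4) and the convexity of a function of one variable. The location estimate is handled by inequality (5), which turns both uniqueness and consistency into elementary facts about a Euclidean norm. The same arguments give the value $\sigma_m=\sqrt{12/(m(m^2-1))}$ for $m\ge2$, found in [1] for $m=2$, and the consistency of $\hat\sigma_N$.
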